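# A One-Identity Proof of the Exact Paired Permutation Test

Claude

*Autonomous unpublished manuscript*

## Abstract

The paired permutation test is a standard way to compare two NLP systems. Its $p$-value is an average of $2^N$ terms, yet for accuracy on $N$ sentences of length at most $L$, a known dynamic program evaluates it exactly in $\mathcal{O}(LN^2)$ time and $\mathcal{O}(LN)$ space. Earlier proofs first identify the program's table with the null distribution and then extract the $p$-value. We give a proof without this intermediate result. It consists of one identity: round $n$ of the program averages out the $n$th swap. The proof needs no lemma, independence argument, convolution formula or generating function. It also applies to $F_1$, where a closer count of states lowers the stated quintic runtime to a cubic one.

## 1 Introduction

When one NLP system outscores another, a significance test asks whether chance could explain the gap (Yeh, 2000; Dror et al., 2018). The paired permutation test (Good, 2000) does so by considering every way of exchanging the two systems' outputs, sentence by sentence. In *Exact Paired Permutation Testing Algorithms for NLP Systems* (Anonymous, n.d.; henceforth the source paper), the main theorem is that a dynamic program (DP) performs this test for accuracy in quadratic time and linear space.

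The DP is a form of the shift algorithm of Streitberg and Röhmel (1986); see Leuchs and Neuhäuser (2010) for paired data. Pagano and Tritchler (1983) compute permutation distributions by Fourier methods. Zmigrod et al. (2022) analyze the same DP for a wider class of statistics and give a faster FFT variant. The correctness proofs we know of all determine the null distribution first, and the shortest does so with a generating function.

In this paper, we prove the theorem, for the same program and with the same bounds, directly from the definition of the $p$-value. The underlying idea is old. Summing out one variable at a time is variable elimination (Dechter, 1999), and Abraham (2026, §2.4) writes multinomial $p$-values as nested sums in this way. Pairing a forward table with a function of the remaining choices is the duality used by Kozen (1985) for probabilistic programs. Our contribution is to observe that this one step is the entire correctness proof. We compare it with the earlier arguments in §4 and treat $F_1$ in App. B.

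## 2 Paired Permutation Test

Two systems make predictions $\widehat{\mathbf a}$ and $\widehat{\mathbf b}$ on $N$ sentences, each of at most $L$ tokens. Let $t(\widehat a_n)\in\{0,\dots,L\}$ count the correct predictions in sentence $n$, and let $t(\widehat{\mathbf a})=\sum_n t(\widehat a_n)$. The accuracy of $\widehat{\mathbf a}$ is $t(\widehat{\mathbf a})/T$, where $T$ is the total number of tokens. The **effect** of a pair of outputs is the absolute difference of their accuracies.

**Definition 1.** *A **paired permutation** is specified by signs $\mathbf s\in\{+1,-1\}^N$. It exchanges $\widehat a_n$ with $\widehat b_n$ if $s_n=-1$ and leaves them in place if $s_n=+1$. We write $p_A$ for the fraction of the $2^N$ sign vectors whose effect is at most the observed effect.*[^1]

[^1]: This is the source paper's $p_A$. The conventional $p$-value has "at least" in place of "at most". Our proof covers both (§3.1).

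We use the abbreviations

$$
d_n \overset{\text{def}}{=} t(\widehat a_n)-t(\widehat b_n),\qquad
o \overset{\text{def}}{=} \bigl|t(\widehat{\mathbf a})-t(\widehat{\mathbf b})\bigr|,\qquad
\varphi(v)\overset{\text{def}}{=}\mathbb 1\bigl[\,|v|\le o\,\bigr].
\tag{1}
$$

## 3 Exact Test for Accuracy

Fig. 1 gives the source paper's DP in this notation.[^2] The loop on Line 6 runs over the stored positions of a row, and all other entries are zero.

```
 1  def perm_test_acc(â, b̂):
 2      W ← 0
 3      W[0, 0] ← 1
 4      for n = 1, ..., N:
 5          d_n ← t(â_n) − t(b̂_n)
 6          for v in W[n−1]:
 7              W[n, v + d_n] += W[n−1, v] / 2
 8              W[n, v − d_n] += W[n−1, v] / 2
 9      return Σ_v W[N, v] · φ(v)
```

Figure 1: The DP for accuracy. Only the two most recent rows of $\mathbf W$ are kept.

[^2]: We correct two misprints. The source paper's inner loop names row $n$ where row $n-1$ is meant, and its increments carry primes although they refer to the observed predictions.

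**Theorem 1** (Anonymous, n.d.). *For all predictions $\widehat{\mathbf a}$ and $\widehat{\mathbf b}$, the output of* `perm_test_acc` *is $p_A$. The computation takes $\mathcal O(LN^2)$ time and $\mathcal O(LN)$ space.*

The proof is in App. A, and a small example shows how it works. If $(d_1,d_2,d_3)=(2,1,-1)$, then $o=2$ and $p_A$ is the average of $\varphi(2s_1+s_2-s_3)$. Averaging over $s_1$, then $s_2$, then $s_3$ gives in turn

$$
\begin{aligned}
&\tfrac12\varphi(2+s_2-s_3)+\tfrac12\varphi(-2+s_2-s_3),\\
&\tfrac14\varphi(3-s_3)+\tfrac14\varphi(1-s_3)+\tfrac14\varphi(-1-s_3)+\tfrac14\varphi(-3-s_3),\\
&\tfrac18\varphi(4)+\tfrac14\varphi(2)+\tfrac14\varphi(0)+\tfrac14\varphi(-2)+\tfrac18\varphi(-4)=\tfrac34 .
\end{aligned}
$$

The coefficients on these lines are rows 1, 2 and 3 of $\mathbf W$. The program carries out this calculation, and `+=` collects like terms.

### 3.1 Practical Remarks

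As in the source paper, an arithmetic operation takes unit time and a number takes unit space. The correctness proof uses no property of $\varphi$. Choosing $\varphi(v)=\mathbb 1[|v|\ge o]$ therefore gives the conventional two-sided $p$-value, which is the one to compare with a significance level. Choosing $\varphi(v)=\mathbb 1[v\ge d_1+\dots+d_N]$ gives a one-sided test.

## 4 Comparisons

Every proof of Theorem 1 considered here cancels the denominator $T$, inspects one round of the loop, repeats that observation $N$ times, and counts table entries. Tab. 1 lists what else each needs.

| Proof | Auxiliary objects | Further steps |
|---|---|---|
| Source paper | Distributions of prefix sums | Use independence of each swap from the prefix; regroup permutations by value |
| Zmigrod et al. (2022) | Mass functions and their convolutions | Invoke the convolution formula for independent sums; regroup by value |
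| Generating function | Laurent polynomials | Expand an $N$-fold product; convert the result back to $p_A$ |
| App. A | The sums $X_n$ in (2) | Read the definition at $n=0$ and $n=N$ |

Table 1: Ingredients beyond those common to all four proofs.

**Probabilistic Proofs.** The source paper argues inductively that row $n$ is the distribution of the difference on the first $n$ sentences, and then sums over the last row. Zmigrod et al. (2022) show that the rows are convolutions (their Lemma 1), cite the fact that convolutions describe independent sums, and assemble the result in their Theorems 1–3. In our proof the entries of $\mathbf W$ are only coefficients, and we never need to know what any one of them counts.

**The Generating Function Proof.** The classical argument for the shift algorithm is the closest to ours. It has three steps.

1. Encode row $n$ as $\sum_v\mathbf W[n,v]z^v$, and check that round $n$ multiplies the previous polynomial by $(z^{d_n}+z^{-d_n})/2$.
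2. Expand the product of these factors as $2^{-N}\sum_{\mathbf s}z^{s_1d_1+\dots+s_Nd_N}$.
3. Recover $p_A$ by comparing coefficients and summing them, or equivalently by applying the linear map $z^v\mapsto\varphi(v)$.

Our identity (3) takes the place of Step 1. Steps 2 and 3 disappear, because the chain of identities already starts at the summand defining $p_A$ and ends at the return statement. Nothing is lost, since running our argument with $\varphi(v)=z^v$ recovers the whole distribution. The classical proof is itself short, so the saving over it is modest: these two steps and the polynomials they require.

## 5 Conclusion

We proved that the exact paired permutation test for accuracy is correct by showing that each round averages out one swap. The proof concerns the original program and retains its $\mathcal O(LN^2)$ time and $\mathcal O(LN)$ space bounds. Because it does not depend on the function being averaged, it also covers either tail and the difference in $F_1$ (App. B).

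## References

Louis Abraham. 2026. Fast exact p-values for tests on counts. arXiv:2612.32871.

Anonymous. n.d. Exact paired permutation testing algorithms for NLP systems. ACL submission.

Rina Dechter. 1999. Bucket elimination: A unifying framework for reasoning. *Artificial Intelligence*, 113:41–85.

Rotem Dror, Gili Baumer, Segev Shlomov, and Roi Reichart. 2018. The hitchhiker's guide to testing statistical significance in natural language processing. In *Proceedings of ACL*, pages 1383–1392.

Phillip Good. 2000. *Permutation Tests: A Practical Guide to Resampling Methods for Testing Hypotheses*. Springer.

Dexter Kozen. 1985. A probabilistic PDL. *Journal of Computer and System Sciences*, 30(2):162–178.

Ann-Kristin Leuchs and Markus Neuhäuser. 2010. A SAS/IML algorithm for exact nonparametric paired tests. *GMS Medizinische Informatik, Biometrie und Epidemiologie*, 6(1):Doc04.

Marcello Pagano and David Tritchler. 1983. On obtaining permutation distributions in polynomial time. *Journal of the American Statistical Association*, 78(382):435–440.

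Bernd Streitberg and Joachim Röhmel. 1986. Exact distributions for permutation and rank tests: An introduction to some recently published algorithms. *Statistical Software Newsletter*, 12(1):10–17.

Alexander Yeh. 2000. More accurate tests for the statistical significance of result differences. In *Proceedings of COLING*.

Ran Zmigrod, Tim Vieira, and Ryan Cotterell. 2022. Exact paired-permutation testing for structured test statistics. In *Proceedings of NAACL-HLT*, pages 4894–4902. arXiv:2205.01416.

## A Proof for §3 (Exact Test for Accuracy)

**Theorem 1.** *For all predictions $\widehat{\mathbf a}$ and $\widehat{\mathbf b}$, the output of* `perm_test_acc` *is $p_A$. The computation takes $\mathcal O(LN^2)$ time and $\mathcal O(LN)$ space.*

*Proof.* Swapping sentence $n$ negates $d_n$, so $\mathbf s$ has effect $|s_1d_1+\dots+s_Nd_N|/T$, while the observed effect is $o/T$. Thus $p_A$ is the average of $\varphi(s_1d_1+\dots+s_Nd_N)$ over all signs.

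For $0\le n\le N$, define a function of the signs $s_{n+1},\dots,s_N$ by

$$
X_n\overset{\text{def}}{=}\sum_v \mathbf W[n,v]\,\varphi(v+r_n),
\qquad\text{where } r_n=\sum_{k>n}s_kd_k .
\tag{2}
$$

Lines 7–8 build row $n$ by sending half of each $\mathbf W[n-1,v]$ to $v+d_n$ and half to $v-d_n$. Therefore

$$
X_n=\sum_v \mathbf W[n-1,v]\,\frac{\varphi(v+d_n+r_n)+\varphi(v-d_n+r_n)}{2}
=\frac12\sum_{s_n=\pm1}X_{n-1}.
\tag{3}
$$

So the returned value $X_N$ is $X_0=\varphi(s_1d_1+\dots+s_Nd_N)$ averaged over $s_1,\dots,s_N$, which is $p_A$.

Since $|d_n|\le L$, every position reached lies in $\{-LN,\dots,LN\}$. Hence each of the $N$ rounds and the final sum take $\mathcal O(LN)$ time, and the two rows in use take $\mathcal O(LN)$ space. ∎

## B Exact Test for $F_1$

This appendix is not needed for Theorem 1. Let $c(\widehat a_n)\in\{0,\dots,L\}^2$ hold the numbers of true positives and of errors in sentence $n$. A system whose counts total $(x,y)$ has $F_1$ score $F(x,y)=x/(x+\tfrac12y)$, with any fixed convention at $(0,0)$. Let $o$ now denote the observed absolute difference in $F_1$. Let $p_{F_1}$ be the fraction of sign vectors whose absolute difference is at most $o$. Put

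$$
u_n(+1)=\bigl(c(\widehat a_n),c(\widehat b_n)\bigr),\qquad
u_n(-1)=\bigl(c(\widehat b_n),c(\widehat a_n)\bigr),
$$

and for $v\in\mathbb Z_{\ge0}^4$ put

$$
\varphi(v)=\mathbb 1\bigl[\,|F(v_1,v_2)-F(v_3,v_4)|\le o\,\bigr].
$$

The source paper's `perm_test_F1` is Fig. 1 with four-dimensional positions, increments $u_n(\pm1)$ in place of $\pm d_n$, and this $\varphi$. The bounds stated there are $\mathcal O(L^4N^5)$ time and $\mathcal O(L^4N^4)$ space. The familiar fact that permutations preserve pooled totals gives better ones.

**Theorem 2.** *For all predictions $\widehat{\mathbf a}$ and $\widehat{\mathbf b}$, the output of* `perm_test_F1` *is $p_{F_1}$. With each row indexed by its first two coordinates, the computation takes $\mathcal O(L^2N^3)$ time and $\mathcal O(L^2N^2)$ space.*

*Proof.* By definition, $p_{F_1}$ is the average of $\varphi\bigl(u_1(s_1)+\dots+u_N(s_N)\bigr)$ over all signs. Equations (2) and (3) hold with $u_k(s_k)$ in place of $s_kd_k$ and $u_n(\pm1)$ in place of $\pm d_n$, so the program returns this average.

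Adding $u_n(+1)$ or $u_n(-1)$ to $v$ increases $(v_1+v_3,\,v_2+v_4)$ by the same vector, $c(\widehat a_n)+c(\widehat b_n)$. All positions reached in row $n$ therefore share one value of this pair, which we store once. A position is then determined by $(v_1,v_2)\in\{0,\dots,LN\}^2$. Hence each of the $N$ rounds and the final sum take $\mathcal O(L^2N^2)$ time, and two rows take $\mathcal O(L^2N^2)$ space. ∎
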